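# Sample size for sparse signal recovery in case-control studies of rare polygenic diseases

Claude

*Autonomous unpublished manuscript*

## Summary

Power calculations for genome-wide association studies usually replace the joint logistic model by independent normal score statistics, on the ground that the disease is rare. We determine the sample size that the joint model itself requires under case-control sampling, with binomial genotypes and unknown allele frequencies and effect sizes. Single-marker tests are shown to be optimal for attaining given false discovery and false non-discovery rates. For recovering every associated marker, the normal means boundary is correct if the genetic variance of the log odds is below twice the logarithm of the inverse prevalence. Above that level the true boundary is strictly lower. We find it, together with the exact exponent of the expected number of errors, in terms of the Fisher information of a smoothed generalized logistic density. An adaptive polynomial-time procedure attains the boundary. The required sample size can be as small as a constant multiple of the number of associated markers.

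*Some key words*: Ascertainment; Exact recovery; False discovery rate; Fisher information; High-dimensional data; Rare disease approximation.

## 1. Introduction

A genome-wide association study compares cases and controls at a very large number $m$ of markers in order to find the $k$ markers that affect risk. Its designer needs to know how many subjects are required to find most of these markers, and how many to find all of them.

Xie et al. (2011) studied both questions. They started from a joint logistic model and, following Gail et al. (2008), used the rarity of the disease to pass to one marginal model for each marker. Treating the score statistics as independent normal variables, they obtained sample size formulae for false discovery control and for exact recovery. When $k=m^{1-\beta}$ and the nonzero means are $(2\tau\log m)^{1/2}$, their exact recovery boundary is $\tau=\{1+(1-\beta)^{1/2}\}^2$. Sequence models of this kind are now well understood (Ji & Jin, 2012; Butucea et al., 2018; Gao, 2019).

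A lower bound for the sequence model, however, is not a lower bound for the study. Selection on disease status makes independent risk alleles dependent (Bulmer, 1971). Adjusting for known variants by logistic regression can lose power (Pirinen et al., 2012), while methods that model the ascertainment can gain it (Chatterjee & Carroll, 2005; Zaitlen et al., 2012; Hayeck et al., 2015). The largest possible gain does not appear to be known. Sharp results for joint sparse models concern prospective sampling, mostly with Gaussian covariates (Scarlett & Cevher, 2017; Luneau et al., 2020; Ndaoud & Tsybakov, 2020; Reeves et al., 2020; Takeuchi, 2024). In that design a binary outcome carries at most one bit, so at least of the order of $k\log(m/k)$ subjects are needed. A case of a rare disease can carry much more.

In this paper we solve both problems in the joint model. Let $D$ be the prevalence and $\sigma^2$ the genetic variance of the log odds. Theorem 1 shows that single-marker tests are optimal for false discovery control. Theorem 2, the main result, gives the minimax exponent of the number of errors, and hence the exact recovery boundary. This agrees with the boundary of Xie et al. (2011) when $\sigma^2<2\log(1/D)$ and is strictly lower when $\sigma^2>2\log(1/D)$. In the second case the sample size can be proportional to $k$, and the error in estimating the $k$ effect sizes then enters the leading constant. Theorem 3 gives a procedure that attains the boundary without knowing any model parameter.

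Several ingredients have precedents. Screening followed by a second test is used by Ji & Jin (2012) and Ndaoud & Tsybakov (2020), and score statistics built from posterior mean liabilities by Hayeck et al. (2015). Our fixed point equation is known for Bayesian linear regression (Advani & Ganguli, 2016; Barbier et al., 2019). We derive it by the cavity method (Talagrand, 2011) and transfer it to ascertained genotypes by a replacement argument like that of Montanari & Saeed (2022). What is new is that such a regression arises within the cases, and that it governs error probabilities of order $1/m$ for every procedure.

## 2. Problem setup and score statistics

In the population, let $G_i\sim\mathrm{Bin}(2,p_i)$ $(i=1,\ldots,m)$ be independent, and put $x_i=(G_i-2p_i)/\{2p_i(1-p_i)\}^{1/2}$. Disease status follows
$$
\mathrm{pr}(Y=1\mid G)=F(Z),\qquad Z=a+b\cdot x,\qquad F(z)=e^z/(1+e^z). \tag{1}
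$$
The associated markers form the set $S=\{i:b_i\ne0\}$. We sample $n_1=rn$ cases and $(1-r)n$ controls, where $0<r<1$ is fixed. Subject $j$ has status $y_j$, standardized genotypes $x_j=(x_{ji})$, score $Z_j$ and residual $R_j=y_j-F(Z_j)$. The cases are indexed by $j\le n_1$, and a bar denotes an average over cases.

Let $k=\lfloor m^{1-\beta}\rfloor$ with $0<\beta<1$, and let $D$ and $\sigma$ vary with $m$. We assume that $D\to0$, that $\sigma$ is bounded away from zero, that $\sigma^2/\log m$ has a finite limit, possibly zero, and that
$$
2\log(1/D)/\sigma^2\to\omega^2,\qquad \omega\in(0,\infty],\quad\omega\ne1 .
$$
Put $\kappa=\min(\omega,1)$. Let $H$ be a distribution with mean one and compact support, whose lower endpoint is $h_*>0$, and put $b_*^2=h_*\sigma^2/k$. A sequence of parameters $(a,b,p)$ is *admissible* if:

- all $p_i$ lie in $[p_0,1-p_0]$, for a fixed $p_0\in(0,1/2)$;
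- $|S|/k\to1$ and $\log\mathrm{pr}(Y=1)/\log D\to1$;
- the numbers $kb_i^2/\sigma^2$ $(i\in S)$ are bounded, are at least $h_*-o(1)$, and have empirical distribution converging to $H$.

Thus $\|b\|\sim\sigma$, and $b_*$ is the smallest effect.

Let $\hat x_{ji}$ be the genotype standardized with the pooled sample frequency, and let $\Delta_i$ be the difference between its case and control averages. The single-marker score statistic is $X_i=\{nr(1-r)\}^{1/2}\Delta_i$. The Appendix shows that $\Delta_i$ is centred at $\{\kappa+o(1)\}b_i$, so $\kappa$ is the factor by which marginal log odds ratios are attenuated. We calibrate the sample size by
$$
J_{\rm M}=r(1-r)\kappa^2,\qquad \frac{nJ_{\rm M}b_*^2}{2\log m}\to\tau_{\rm M}\in(0,\infty). \tag{2}
$$
The weakest marker then has a score statistic with mean about $(2\tau_{\rm M}\log m)^{1/2}$ in absolute value, and $k/n$ converges to some $\zeta\in[0,\infty)$.

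For a selected set $\hat S$, write $\mathrm{FD}=E|\hat S\setminus S|$ and $\mathrm{FN}=E|S\setminus\hat S|$. Like Xie et al. (2011), we use the marginal rates $\mathrm{FDR}=\mathrm{FD}/E|\hat S|$ and $\mathrm{FNR}=\mathrm{FN}/E(m-|\hat S|)$. Our lower bounds apply to all procedures that use the individual genotypes, even if they know $k$, $D$, $\sigma$ and $H$.

## 3. Marker recovery under false discovery control

The first result shows that joint modelling cannot increase the fraction of markers found.

**THEOREM 1.** (i) *For $\beta'>\beta$, the rule $\hat S=\{i:X_i^2>2\beta'\log m\}$ satisfies, along every admissible sequence,*
$$
\mathrm{FD}=o(k),\qquad \limsup \mathrm{FN}/k\le H\{h:\tau_{\rm M}h/h_*\le\beta'\}.
$$
(ii) *Suppose that a procedure has $E|\hat S|=O(k)$ along every admissible sequence, as it does if $\mathrm{FDR}\le\alpha_1<1$. Then along some admissible sequence*
$$
\liminf \mathrm{FN}/k\ge H\{h:\tau_{\rm M}h/h_*<\beta\}.
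$$

Letting $\beta'$ approach $\beta$ and solving for $n$ gives a sample size formula.

**COROLLARY 1.** *Let $\alpha_1,\alpha_2\in(0,1)$ and let $H$ have a unique $\alpha_2$-quantile $h$. The smallest sample size at which $\mathrm{FDR}\le\alpha_1$ and $\mathrm{FNR}\le\alpha_2k/m$ can be guaranteed is asymptotic to*
$$
\frac{k\log(m/k)}{r(1-r)\,h\,\min\{\sigma^2/2,\ \log(1/D)\}}.
$$

Once $\sigma^2$ exceeds $2\log(1/D)$, scaling up all the effects no longer reduces this sample size. The prevalence becomes the limiting factor.

## 4. Exact recovery of sparse markers

### 4·1. The optimal boundary

Suppose that $\kappa<1$. The score $Z$ has diverging variance in the population, but among cases it has the limiting density
$$
\rho(z)=\rho_\kappa(z)=\pi^{-1}\sin(\pi\kappa)\,F(z)e^{-\kappa z}.
$$
This is the density of the logit of a $\mathrm{Be}(1-\kappa,\kappa)$ variable. It is log-concave, with mean $z_0=\pi\cot(\pi\kappa)$ and variance $\pi^2/\sin^2(\pi\kappa)$. Each case therefore supplies a noisy linear equation for $b$.

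Let $f_s$ be the convolution of $\rho$ with $N(0,s)$, and let $I(s)=\int f_s'^2/f_s$ be its Fisher information. Then $I(0)=\kappa(1-\kappa)/2$, and the Cramér–Rao and Stam inequalities give
$$
\{s+\pi^2/\sin^2(\pi\kappa)\}^{-1}\le I(s)\le[s+2/\{\kappa(1-\kappa)\}]^{-1}. \tag{3}
$$
When $\kappa=1$, set $I(s)=0$. Define $J$, $s_*$ and $\tau$ by
$$
J(s)=J_{\rm M}+rI(s),\qquad s_*J(s_*)=\zeta,\qquad \tau=\tau_{\rm M}J(s_*)/J_{\rm M}. \tag{4}
$$

The root $s_*$ is unique. Indeed, $q_s=-(\log f_s)''$ lies in $[0,1/s]$ because $\rho$ is log-concave, while $I(s)=\int q_sf_s$ and $I'(s)=-\int q_s^2f_s$ (McKean, 1966). Hence $J(s)$ is nonincreasing and $sJ(s)$ is strictly increasing.

Equation (4) has a simple interpretation. If the scores are predicted with error variance $s$, each subject carries information $J(s)$ about each effect. Estimating $k$ effects with this information leaves a prediction error variance of $k/\{nJ(s)\}$.

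**THEOREM 2.** (i) *If $\tau_{\rm M}<\beta$, every procedure has $\liminf(\mathrm{FD}+\mathrm{FN})/k>0$ along some admissible sequence.*

(ii) *If $\tau_{\rm M}>\beta$, every procedure satisfies*
$$
\mathrm{FD}+\mathrm{FN}\ge m^{1-(\tau+\beta)^2/(4\tau)+o(1)}
$$
*along some admissible sequence, and there is a procedure that satisfies the reverse inequality along every admissible sequence.*

Apart from the boundaries, exact recovery is thus possible if and only if
$$
\tau_{\rm M}>\max\Big[\beta,\ \frac{J_{\rm M}}{J(s_*)}\{1+(1-\beta)^{1/2}\}^2\Big].
$$
The corresponding sample size can be computed without solving (4).

**COROLLARY 2.** *For $\gamma\ge0$, let $\lambda=\{2(1+\gamma)\log m\}^{1/2}+\{2(1+\gamma-\beta)\log m\}^{1/2}$ and*
$$
n_\gamma=\max\Big\{\frac{2\log(m/k)}{b_*^2J_{\rm M}},\ \frac{\lambda^2}{b_*^2\,J(kb_*^2/\lambda^2)}\Big\}. \tag{5}
$$
*Suppose that $n/n_\gamma\to c\in(0,\infty)$. If $c>1$, some procedure has $m^\gamma(\mathrm{FD}+\mathrm{FN})\to0$ along every admissible sequence. If $c<1$, every procedure has $m^\gamma(\mathrm{FD}+\mathrm{FN})\to\infty$ along some admissible sequence.*

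The normal means formula, evaluated at the correct marginal odds ratio, is $\lambda^2/(b_*^2J_{\rm M})$. It equals (5) when $\kappa=1$ and exceeds (5) by a constant factor whenever $\kappa<1$. If $\kappa<1$ and $r$ is close enough to one, the first term of (5) is the larger. Finding every marker then costs no more than finding all but a vanishing fraction, and the region between these two tasks disappears from the phase diagram.

### 4·2. An adaptive recovery procedure

The following procedure has $\gamma$ as its only input. Let $L=\lceil\log m\rceil$ and $\mathcal T=\{1/L,\ldots,(L-1)/L\}$.

*Algorithm* 1. Selection by posterior residuals.

*Step* 1. For each marker $i$ and each $(\beta',\kappa')\in\mathcal T^2$, let $A=\{l\ne i:X_l^2>2\beta'\log m\}$.

*Step* 2. For $w\in\mathbb R^A$ and $j\le n_1$, put $z_j(w)=\pi\cot(\pi\kappa')+\sum_{l\in A}w_l(\hat x_{jl}-\bar{\hat x}_l)$. On the cube $\|w\|_\infty\le n^{-1/2}\log m$, define the probability density
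$$
\nu_A(w)\propto\exp\{-nr(1-r)\|\kappa'w-\Delta_A\|^2/2\}\prod_{j\le n_1}F\{z_j(w)\}.
$$

*Step* 3. Put $\hat R_j=\int[1-F\{z_j(w)\}]\,d\nu_A$ for cases and $\hat R_j=0$ for controls. Compute
$$
e_j=\hat R_j-n^{-1}\sum_{l=1}^n\hat R_l,\qquad T_i(\beta',\kappa')=\frac{\sum_j\hat x_{ji}e_j}{\max(\|e\|,n^{1/3})}.
$$

*Step* 4. Select marker $i$ if $X_i^2$, or any $T_i(\beta',\kappa')^2$, exceeds $2(1+\gamma)\log m$.

**THEOREM 3.** *Let $\gamma>\beta-1$. If $\tau_{\rm M}>\beta$ and $\tau\ge\{(1+\gamma)^{1/2}+(1+\gamma-\beta)^{1/2}\}^2$, then Algorithm 1 has $\mathrm{FD}+\mathrm{FN}\le m^{-\gamma+o(1)}$ along every admissible sequence.*

Since $\nu_A$ is log-concave, the integrals in Step 3 can be computed to accuracy $1/n$, with failure probability $e^{-n}$, in randomized polynomial time (Lovász & Vempala, 2007). Such errors do not affect the proof.

### 4·3. Illustration

Take $m=500\,000$, $k=100$, $r=0{\cdot}5$, $D=0{\cdot}01$, $\sigma^2=20$ and nearly equal effects, so that $\kappa=0{\cdot}68$. Corollary 1 gives about 740 subjects. For exact recovery with $\gamma=0$, the normal means formula gives about 1330 if attenuation is ignored and 2890 if it is included. By (3), formula (5) lies between 1980 and 2210. These are values of first-order formulae, and we have not assessed their finite-sample accuracy.

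The neuroblastoma study discussed by Xie et al. (2011) falls on the other side of the transition. With 96 markers of odds ratio $1{\cdot}4$ we have $\sigma^2<5{\cdot}5$, whereas $2\log(1/D)=18{\cdot}4$ at a prevalence of $10^{-4}$. Our results support a single-marker calculation for that study.

## 5. Discussion

The rare disease approximation requires the prevalence to be small relative to $\exp(-\sigma^2/2)$. When it is not, marginal effects shrink, and part of the lost information reappears as dependence between markers among the cases. This dependence becomes useful only after almost all the markers have been found, which is why it changes Theorem 2 but not Theorem 1. The loss $J(0)-J(s_*)$ from estimating the effects is hard to avoid: it persists in our lower bound when the other effects are known up to a factor $1+o(1)$.

We have assumed, as did Xie et al. (2011), that markers are independent in the population. Algorithm 1 relies on this, and linkage disequilibrium or population structure would have to be modelled before applying it. Our proofs do not cover a fixed prevalence, variances of larger order than $\log m$, or the cases $\omega=0$, $\omega=1$ and $\tau_{\rm M}=\beta$.

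## Appendix

### Preliminary lemmas

Constants $c,C>0$ may change from line to line. An event holds *with high probability* if it fails with probability $O(m^{-N})$ for every $N$. A statement proved for every admissible sequence holds uniformly over any parameter sets from which every selection is admissible.

Write $\eta=n^{-1/2}\log m$ and $\psi=(\log\rho)'=1-F-\kappa$. Let $g$ be a standard normal vector and $g^\perp$ its projection orthogonal to $b$. By (2), $k=O(n)$, $n\asymp k\sigma^{-2}\log m$ and $\max_i b_i^2=O(n^{-1}\log m)$.

We use Lindeberg's replacement bound in the following form. Let $v$ have independent bounded coordinates with means $O(\eta^2)$ and variances $1+O(\eta)$. Let $w^1,\ldots,w^N$ have $O(k)$ nonzero coordinates, each of size $O(\eta)$. If $f$ has three bounded derivatives, replacing one coordinate at a time gives
$$
Ef(w^1\cdot v,\ldots,w^N\cdot v)-Ef(w^1\cdot g,\ldots,w^N\cdot g)=O(k\eta^3)=O(n^{-1/3}). \tag{A1}
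$$

If $\kappa<1$, let $\kappa_m$ be any sequence with $a+\kappa_m\|b\|^2\to0$. If $\kappa=1$, let $\kappa_m=1$. Let $\tilde P$ be the population law tilted by $\exp(\kappa_mb\cdot x)$, which is a product measure, and put $v=x-Y\kappa_mb$.

**LEMMA A1.** (a) *We have $\kappa_m\to\kappa$, $E(R\mid Y=1)\to\kappa$ and $E(|R|\mid Y=0)\to0$. The density of a case relative to $\tilde P$ is $\{1+o(1)\}(2\pi\sigma^2)^{1/2}\rho_{\kappa_m}(Z)$ if $\kappa<1$, and $\{1+o(1)\}\{1-F(Z)\}$ if $\kappa=1$.*

(b) *If $\kappa<1$, then $E(e^{c|Z|}\mid Y=1)\le C$, and $E\{e^{c(w\cdot v)^2}\mid Y\}\le C$ for all unit vectors $w$.*

(c) *Let $\kappa<1$, and let $\delta^1,\ldots,\delta^N\in\mathbb R^S$ have bounded norms and coordinates $O(\eta)$. For a case, the Wasserstein-1 distance between the laws of $(Z,\delta^1\cdot v,\ldots,\delta^N\cdot v)$ and $(Z^*,\delta^1\cdot g^\perp,\ldots,\delta^N\cdot g^\perp)$ tends to zero uniformly, where $Z^*\sim\rho$ is independent of $g$. For a control, the same holds for $(\delta^l\cdot v)_l$ and $(\delta^l\cdot g)_l$.*

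*Proof.* A control has density at most $1+o(1)$ relative to the population. With (A1), this proves all the claims about controls.

Let $\kappa<1$, so that $\sigma\to\infty$. Consider first any intercepts for which $\kappa_m\to t\in(0,1)$. Under $\tilde P$, the vector $v=x-\kappa_mb$ meets the conditions of (A1), and $Z=b\cdot v+o(1)$. For bounded $f$ with three bounded derivatives,
$$
(2\pi\sigma^2)^{1/2}\tilde E[\rho_{\kappa_m}(Z)f\{Z,(\delta^l\cdot v)_l\}]=Ef\{Z^*,(\delta^l\cdot g^\perp)_l\}+o(1),\qquad Z^*\sim\rho_t. \tag{A2}
$$
To see this, apply (A1) and note that $\sigma n^{-1/3}\to0$. Then write $\delta\cdot g=\delta\cdot g^\perp+(\delta\cdot b)(b\cdot g)/\|b\|^2$, and observe that $(2\pi\sigma^2)^{1/2}$ times the density of $b\cdot g$ is bounded and tends to one pointwise.

Taking $f=1$ shows that the prevalence $E(e^{\kappa_mZ})\tilde E\{F(Z)e^{-\kappa_mZ}\}$ equals $\exp[-\{t^2+o(1)\}\sigma^2/2]$. The prevalence increases with $a$, so admissibility forces $\kappa_m\to\kappa$. A case has density proportional to $\rho_{\kappa_m}(Z)$ relative to $\tilde P$, and $\int\psi\rho=0$. This gives (a).

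The same calculation with $\rho_{\kappa_m}(z)\cosh(cz)$ bounds the exponential moment of $Z$. Next split the markers into two groups, each containing half of $S$. Integrating out one group and using (A1) shows that the other has density at most $C$ relative to $\tilde P$. Each of the two parts of $w\cdot v$ is therefore sub-Gaussian, which proves (b). Part (c) follows from (A2) and the uniform integrability in (b).

Now let $\kappa=1$, and define $a'$ by $\exp(a'+\|b\|^2/2)=2\,\mathrm{pr}(Y=1)$. Under $\tilde P$, the variable $a'+b\cdot x$ has mean at most $-c\log(1/D)$ and variance $O\{\log(1/D)\}$, so it tends to $-\infty$ in probability. Since $F(z)=e^z\{1-F(z)\}$, the intercept $a'$ would give $2+o(1)$ times the true prevalence. Hence $a\le a'$ and $Z\to-\infty$ under $\tilde P$, which gives (a). □

**LEMMA A2.** *Given all other columns of the genotype matrix, the entries of column $i$ are independent. Relative to the population law, $x_{ji}$ has density $1+b_iR_j^{(i)}x+O(b_i^2)$, where $R_j^{(i)}=y_j-F(Z_j-b_ix_{ji})$ depends only on the other columns.*

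*Proof.* The logarithm of $\mathrm{pr}(Y=y\mid Z=z)$ has derivative $y-F(z)$ and a bounded second derivative. Expand it and normalize. □

Lemmas A1(a) and A2 show that the case and control means of $x_{ji}$ differ by $\{\kappa+o(1)\}b_i$. Within a row, the variances are $1+o(1)$ and the covariances $o(1)$. By Hoeffding's inequality, with high probability all sample frequencies are within $O(\eta)$ of the $p_i$, and all $\Delta_i=O(\eta)$. Using $\hat x$ in place of $x$ then shifts each column and rescales it by $1+O(\eta)$.

The next lemma collects standard facts. Parts (a) and (b) are the Herbst, Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014, Chs 5 and 9). Part (c) follows from $\int(w-w_0)\cdot\nabla U\,d\nu\le d$, which is an integration by parts.

**LEMMA A3.** *Let $\nu\propto e^{-U}$ on a convex subset of $\mathbb R^d$, where all eigenvalues of $\nabla^2U$ are at least $\mu>0$.*

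(a) *If $f$ is $1$-Lipschitz, then $\log\int e^{tf}d\nu\le t\int f\,d\nu+t^2/(2\mu)$.*

(b) *If $\nu'\propto e^{-U'}$ on the same set, then $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu',\nu)/\mu\le\mu^{-2}\int\|\nabla(U'-U)\|^2d\nu'$.*

(c) *For any $w_0$ in the set, $(\int\|w-w_0\|^2d\nu)^{1/2}\le(d/\mu)^{1/2}+\|\nabla U(w_0)\|/\mu$.*

### The information in the posterior residuals

The following lemma drives both the upper and the lower bound.

**LEMMA A4.** *Let $\kappa<1$, $\kappa'\to\kappa$ and $c_0>0$. With high probability, uniformly over sets $A$ with $|A\triangle S|\le km^{-c_0}$, the quantities in Step 3 of Algorithm 1 satisfy*
$$
n^{-1}\sum_j\hat R_j=r\kappa+o(1),\qquad n^{-1}\|e\|^2=J(s_*)+o(1),\qquad n^{-1}e\cdot R=J(s_*)+o(1).
$$
*Also $\int\|w-\kappa_mb/\kappa'\|^2d\nu_S=O(1)$. These statements remain true if the columns are rescaled by factors $1+O(\eta)$.*

*Proof. Step* 1: *simplifying the measure.* By Lemma A1(b), a unit vector $w$ has $\mathrm{pr}\{\sum_j(w\cdot v_j)^2>Kn\}\le C^ne^{-cKn}$. Take a union bound over the $e^{o(n)}$ sets $A$ and over nets of size $e^{O(n)}$. With high probability, the matrix with rows $v_j$, restricted to $A\cup S$, then has operator norm $O(n^{1/2})$. The map $w\mapsto n^{-1/2}[F\{z_j(w)\}]_j$ is therefore $C$-Lipschitz. Lemma A3(b) applies with $\mu\asymp n$. It shows that changing the log density uniformly by $o(n)$ changes $\hat R$ by $o(n^{1/2})$ in norm, which is negligible.

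Regard $\nu_A$ and $\nu_S$ as measures on the cube in $\mathbb R^{A\cup S}$, giving the missing coordinates the Gaussian factor alone. On the cube, $\|w_{A\triangle S}\|^2\le km^{-c_0}\eta^2\to0$ and $\|w\|=O(\log m)$. Replacing $A$ by $S$, or rescaling columns by $1+O(\eta)$, thus changes the log density by a constant plus $o(n)$. We may therefore take $A=S$ and use $x$ in place of $\hat x$.

Put $\delta=w-\kappa_mb/\kappa'$. Then
$$
z_j(w)=\pi\cot(\pi\kappa')+(\kappa_m/\kappa')(Z_j-\bar Z)+\delta\cdot(v_j-\bar v).
$$
By Lemma A1, with high probability the first two terms differ from $Z_j$ by amounts whose absolute values sum to $o(n)$. The gradient of the log density at $\delta=0$ has norm $O(n)$. Lemma A3(c) gives $\int\|\delta\|^2d\nu_S=O(1)$, and Lemma A3(a) shows that $\|\delta\|\le M$ outside a set of exponentially small mass, for a large constant $M$.

Let $\mathcal C$ be the intersection of this ball with the shifted cube. Since $\sum_{j\le n_1}(v_j-\bar v)=0$, replacing $F$ by $\rho$ in the density changes only a constant. It now suffices to study the measure $\Gamma\propto e^{\mathcal H}$ on $\mathcal C$, where
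$$
\mathcal H(\delta)=-\frac{nJ_{\rm M}}2\|\delta\|^2+\kappa\sum_{j\le n}(y_j-r)\,\delta\cdot v_j+\sum_{j\le n_1}\log\rho\{Z_j+\delta\cdot(v_j-\bar v)\}.
$$
Write $\psi_j(\delta)=\psi\{Z_j+\delta\cdot(v_j-\bar v)\}$, and let $\langle\cdot\rangle$ average over independent draws $\delta,\delta'$ from $\Gamma$. With sums over cases, define
$$
O_1=\frac1{n_1}\sum\psi_j(\delta),\quad O_2=\frac1{n_1}\sum\psi(Z_j)\psi_j(\delta),\quad O_3=\frac1{n_1}\sum\psi_j(\delta)\psi_j(\delta'),\quad O_4=\frac{\|\delta-\delta'\|^2}2 .
$$
Up to errors of norm $o(n^{1/2})$, we have $\hat R_j=y_j(\kappa+\langle\psi_j\rangle)$ and $R_j=y_j\{\kappa+\psi(Z_j)\}$. Also $\sum_{j\le n_1}\psi(Z_j)=o(n)$ with high probability. It remains to prove that, with high probability,
$$
\langle O_1\rangle=o(1),\qquad\langle O_2\rangle=I(s_*)+o(1),\qquad\langle O_3\rangle=I(s_*)+o(1). \tag{A3}
$$

*Step* 2: *concentration and passage to Gaussian rows.* In the Gaussian version of $\Gamma$, we replace $(Z_j,v_j)$ by $(Z_j^*,g_j^\perp)$ for cases and $v_j$ by $g_j$ for controls. For any one of the four functions $O$, and $0\le t\le1$, let
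$$
\Phi(t)=\log\int_{\mathcal C^2}\exp\{\mathcal H(\delta)+\mathcal H(\delta')+tnO\}\,d\delta\,d\delta'.
$$
On the operator norm event, Jensen's inequality and Lemma A3(a) give, in both versions,
$$
0\le\{\Phi(t)-\Phi(0)\}/(tn)-\langle O\rangle\le Ct. \tag{A4}
$$

The exponent depends on row $j$ only through $(Z_j,\delta\cdot v_j,\delta'\cdot v_j)$, with $Z_j$ absent for controls. It is $C$-Lipschitz in this triple, including the dependence through $\bar v$. Let $\Phi_j$ be the value of $\Phi$ with the triple set to zero. Then
$$
\Phi-\Phi_j=\log\int e^{\phi}\,d\Gamma_j,\qquad|\phi|\le C(|Z_j|+|\delta\cdot v_j|+|\delta'\cdot v_j|),
$$
where $\Gamma_j$ is a probability measure on $\mathcal C^2$ that does not depend on row $j$. By Lemma A1(b), this difference has a bounded exponential moment given the other rows. Bernstein's inequality for martingales then gives $\Phi-E\Phi=o(n)$ with high probability.

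Now approximate $\Gamma_j$ by the empirical measure of $N$ independent draws. On $\{|Z_j|\le K\}$ this changes $\log\int e^\phi d\Gamma_j$ by at most $C_KN^{-1/2}$ in mean. Here we use $|\log x-\log x'|\le|x-x'|(1/x+1/x')$, with the Cauchy–Schwarz and Jensen inequalities. The event $\{|Z_j|>K\}$ contributes at most $Ce^{-cK}$.

Given the draws and the other rows, the approximation is a Lipschitz function of $Z_j$ and $2N$ projections of $v_j$, so Lemma A1(c) applies. Letting $m$, $N$ and $K$ tend to infinity in that order shows that making row $j$ Gaussian changes $E\Phi$ by $o(1)$, uniformly in the other rows. Summing over rows, the two versions of $E\Phi$ differ by $o(n)$.

Since $t$ in (A4) is arbitrary, each $\langle O_l\rangle$ is with high probability within $o(1)$ of a bounded nonrandom sequence, the same in both versions. Pass to a subsequence on which these four sequences converge to $o_1,o_2,o_3$ and $s$. We identify the limits in the Gaussian version.

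*Step* 3: *a Bayesian regression.* In the Gaussian version the restriction to $\mathcal C$ can be dropped. Indeed, the unrestricted measure concentrates on the ball, and its expectation is invariant under rotations fixing $b$. Hence $\|\delta\|_\infty=O_p\{(k^{-1}\log k)^{1/2}\}$, which is $o_p(\eta)$ because $\sigma\to\infty$. The component of $\delta$ along $b$ then separates off and is $O_p(n^{-1/2})$.

On the orthogonal complement of $b$, which has dimension $d=|S|-1$, the density is proportional to
$$
\exp(-nJ_{\rm M}\|\delta+\theta\|^2/2)\prod_{j\le n_1}\rho\{Z_j^*+\delta\cdot(g_j-\bar g)\}.
$$
Here $-\kappa\theta$ is the difference between the case and control averages of the $g_j$. The coordinates of $\theta$ are independent $N\{0,(nJ_{\rm M})^{-1}\}$, and $\theta$ is independent of the $g_j-\bar g$. We may therefore take $\theta$ independent of all the $g_j$ without changing the law of the measure.

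Let $\Gamma^*$ be the same measure with $\bar g$ deleted. It is the law of $\theta'-\theta$, where $\theta'$ is drawn from the posterior of $\theta$ given the observations $(g_j,\ Z_j^*-g_j\cdot\theta)$. The true value and the posterior draws are exchangeable. In particular, the variables $Z_j'=Z_j^*+\delta\cdot g_j$ are marginally independent with density $\rho$. Therefore $\delta\cdot\bar g=\bar Z'-\bar Z^*=O(n^{-1/2})$ and $\sum\psi(Z_j')=O(n^{1/2})$, in root mean square.

It follows that the gradients of the two log densities differ by $O_p(n^{1/2})$ in $L^2(\Gamma^*)$. By Lemma A3(b), the four limits are unchanged if we use $\Gamma^*$ and put $\psi_j=\psi(Z_j')$, as we now do. Exchangeability gives $o_1=0$ and $o_2=o_3$. Together with Lemma A3(a), it gives $\|\delta\|^2\to2s$ and $\|\delta-\delta'\|^2\to2s$ in probability. The convergence also holds in mean, since all moments are bounded. Since $\|\theta'\|^2-\|\theta\|^2\to0$, we obtain $\theta\cdot\delta\to-s$ in mean.

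*Step* 4: *the fixed point.* The gradient of the log density has mean zero, so $nJ_{\rm M}\langle\theta+\delta\rangle=\sum_j\langle\psi_j\rangle g_j$. Take the inner product with $\theta$ and integrate by parts in each $g_j$:
$$
d+nJ_{\rm M}E\langle\theta\cdot\delta\rangle=\sum_{j\le n_1}E\big\{\langle(\theta\cdot\delta)(\psi_j'+\psi_j^2)\rangle-\langle\psi_j\rangle\langle(\theta\cdot\delta)\psi_j\rangle\big\},
$$
where $\psi_j'=\psi'(Z_j')$. We have $E\langle\psi_j'+\psi_j^2\rangle=\int\rho''=0$. Dividing by $n$ and taking limits gives
$$
\zeta=s(J_{\rm M}+ro_3). \tag{A5}
$$

Let $\langle\cdot\rangle_-$ denote the posterior average without row 1, so that
$$
\langle\psi_1\rangle=\langle\rho'(Z_1^*+\delta\cdot g_1)\rangle_-\big/\langle\rho(Z_1^*+\delta\cdot g_1)\rangle_- .
$$
By Lemma A3(b), removing the row moves the measure by $o_p(1)$ in $W_2$. Independent draws $\delta^l$ from it thus satisfy $\|\delta^l\|^2\to2s$ and $\delta^l\cdot\delta^{l'}\to s$ for $l\ne l'$. Because $g_1$ is independent of these draws, $(\delta^l\cdot g_1)_l$ converges in law to $\{s^{1/2}(N_0+N_l)\}_l$, where the $N_l$ are independent standard normal variables.

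Computing joint moments shows that the numerator and denominator converge jointly in law to $f_s'$ and $f_s$, evaluated at $Z_1^*+s^{1/2}N_0$. Their ratio is bounded by one, so $o_3=\lim E\langle\psi_1\rangle^2=I(s)$. Now (A5) and the uniqueness in (4) give $s=s_*$. This proves (A3). □

### A least favourable family

In the lower bounds, $x_i$ stands for $2^{1/2}(G_i-1)$, and $Q$ is the law under which all genotypes are independent $\mathrm{Bin}(2,1/2)$. For $u\in\mathbb R^m$, let the population law be proportional to $\exp(-r\kappa u\cdot x)Q$, and let $Z=a_u+u\cdot x$. We take $a_u=-(1-r)\kappa\|u\|^2$ if $\kappa<1$, and $a_u=\log D+(r-1/2)\|u\|^2$ if $\kappa=1$.

Suppose that $u$ meets the conditions imposed on $b$ in §2. Then this is model (1) with
$$
\operatorname{logit}p_i=-2^{1/2}r\kappa u_i,\qquad b_i=u_i\{1+O(u_i^2)\},\qquad a=a_u-r\kappa\|u\|^2+o(1).
$$
By the proof of Lemma A1 it is admissible, and we may take $\kappa_m=\kappa$.

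Let $P_u$ be the law of the sample. Let $P_u^\circ$ be the product measure proportional to $\exp\{\kappa\sum_j(y_j-r)u\cdot x_j\}Q$. Lemma A1(a) gives $dP_u/dP_u^\circ\le e^{o(n)}$ if $\kappa=1$, and
$$
dP_u/dP_u^\circ\le e^{o(n)}\prod_{j\le n_1}(2\pi\sigma^2)^{1/2}\rho(a_u+u\cdot x_j) \tag{A6}
$$
if $\kappa<1$. Since $n\asymp k\sigma^{-2}\log m$, in both cases
$$
dP_u/dP_u^\circ\le\exp\{o(k\log m)\}. \tag{A7}
$$

### Proofs of the main results

*Proof of Theorem* 1. Part (i) follows from Bernstein's inequality and the moments given after Lemma A2.

For (ii), choose $k$ disjoint groups of $M=\lfloor m/k\rfloor$ markers, and effects $u_1,\ldots,u_k$ that meet the conditions of §2. Place effect $u_l$ at a uniformly random position in group $l$, independently over $l$. Fix $\varepsilon>0$ and $K$. Call group $l$ weak if $nJ_{\rm M}u_l^2/2\le(\beta-\varepsilon)\log m$.

For a set $T$ of $t=\lceil\varepsilon k\rceil$ weak groups, let $\mathcal E_T$ be the event that $|\hat S|\le Kk$ and $\hat S$ contains the associated marker of every group in $T$. Consider the law obtained from $P^\circ$ by deleting the effects in $T$. Under it, their positions are independent of the data. By the inequality of arithmetic and geometric means, $\mathcal E_T$ then has probability at most $\{Kk/(tM)\}^t$.

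The likelihood ratio for restoring $u_l$ has $(1+q)$th moment $\exp\{q(1+q)nJ_{\rm M}u_l^2/2+o(1)\}$. For small $q>0$, Hölder's inequality therefore gives
$$
P^\circ(\mathcal E_T)\le\exp\Big\{qt\Big(\beta-\varepsilon-\frac{\beta}{1+q}\Big)\log m+O(k)\Big\}\le e^{-ck\log m}.
$$
There are at most $2^k$ sets $T$, so by (A7) their union has vanishing probability in the true model. Also $\mathrm{pr}(|\hat S|>Kk)\le C/K$. The expected number of weak markers found is thus at most $\{\varepsilon+C/K+o(1)\}k$. Choose the worst placement for each $m$, and let $\varepsilon\to0$ and $K\to\infty$. □

*Proof of Theorem* 2. Part (i) follows from the preceding proof, because an average risk of at most $k$ implies $E|\hat S|\le2k$. The upper bound in (ii) is Theorem 3 with $1+\gamma=(\tau+\beta)^2/(4\tau)$. We prove the lower bound, first for $\kappa<1$.

*Step* 1: *reduction to one test.* Let the first $k$ coordinates of $u^0$ be fixed and meet the conditions of §2. Let every other coordinate independently equal $b_*$ with probability $\epsilon=k/(m\log m)$, and zero otherwise. On the support of $u^0$ put $u=u^0+\xi$, and elsewhere put $u=0$. The $\xi_l$ are independent $N(0,K/n)$ variables conditioned on $|\xi_l|\le Kn^{-1/2}$, where $K=\sigma^{1/2}$. Thus $\xi_l=o(b_*)$.

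With high probability there are at most $2k/\log m$ additional markers, and all such $u$ give admissible parameters. The loss is at most $m$, so it suffices to bound the Bayes risk from below.

Fix $i>k$. Reveal $\xi_i$ and all coordinates of $u^0$ except the $i$th, and suppose that they contain at most $2k/\log m$ additional markers. Let $S$ now denote the revealed support. We must test $u_i=0$ against $u_i=b_+$, where $b_+=b_*+\xi_i$. If $\Lambda$ is the marginal likelihood ratio and $E_0$ the expectation under the null, the Bayes error is at least $E_0\min(1,\epsilon\Lambda)/2$. It suffices to show that
$$
E_0\min(1,\epsilon\Lambda)\ge m^{-(\tau+\beta)^2/(4\tau)-o(1)}. \tag{A8}
$$

Under the null, column $i$ has law $Q$ and is independent of the rest. Given the other effects $u$, the expansion used in Lemma A2 shows that the likelihood ratio is $B(u)\ell_u$, where
$$
\ell_u=\prod_j\{1+b_+e_j(u)x_{ji}+O(b_+^2)\},\qquad e_j(u)=y_j-F(a_u+u\cdot x_j)-r\kappa .
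$$
Each factor of $\ell_u$ has mean one over $x_{ji}$. The term $B(u)$ is the likelihood ratio of the other columns. It is a product of $n$ independent factors $1+O(b_+^2)$ with mean one. Since $nb_+^4\to0$, $B(u)\to1$ in probability.

Let $\Pi$ be the null posterior of $u$. For $\varepsilon_m\to0$ slowly, let $\mathcal G$ be the set of $u$ such that
$$
B(u)\ge1/2,\qquad|a_u+u\cdot\bar x-z_0|\le\varepsilon_m,\qquad\sum_{j>n_1}F(a_u+u\cdot x_j)\le\varepsilon_mn.
$$
By Lemma A1, the true $u$ lies in $\mathcal G$ with probability tending to one, so $\Pi(\mathcal G)\to1$ in probability. Write $\Pi_{\mathcal G}$ for the normalized restriction. With probability tending to one over the other columns,
$$
\Lambda\ge\tfrac14\int\ell_u\,d\Pi_{\mathcal G}. \tag{A9}
$$

*Step* 2: *comparison of the posterior with $\nu_S$.* On the cube $\|w\|_\infty\le\eta$ in $\mathbb R^S$, define
$$
\tilde L(w)=\exp\Big\{\kappa\sum_j(y_j-r)w\cdot x_j-\frac{nJ_{\rm M}}2\|w\|^2\Big\}\prod_{j\le n_1}(2\pi\sigma^2)^{1/2}\rho\{z_0+w\cdot(x_j-\bar x)\}.
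$$
This is proportional to $\nu_S$ with $\kappa'=\kappa$, up to a rescaling of columns allowed by Lemma A4. Its first factor is $e^{o(n)}dP_w^\circ/dQ$. By (A6), $dP_u/dQ\le e^{o(n)}\tilde L(u)$ for $u\in\mathcal G$.

We next bound $E_Q\tilde L(w)$. Rounding $z_0-w\cdot\bar x$ to a multiple of $1/n$ changes the product by a bounded factor and leaves polynomially many possible values. For each fixed value $z$ the rows are independent. Under $P_w^\circ$, (A1) bounds the mean of $\rho(z+w\cdot x_j)$ by $(2\pi\|w\|^2)^{-1/2}+O(n^{-1/3})$. Hence $E_Q\tilde L(w)\le e^{o(n)}$ when $\|w-u^0\|\le\sigma^{3/4}$, and $E_Q\tilde L(w)\le(C\sigma)^n$ always.

Let $\mathcal N$ be the untruncated normal prior on $\mathbb R^S$. It gives mass at most $e^{-cn\sigma}$ to $\{\|w-u^0\|>\sigma^{3/4}\}$. Therefore $E_Q\int\tilde L\,d\mathcal N\le e^{o(n)}$, the integral being over the cube.

If $L_0$ is the null marginal likelihood, then $E_0(L_0^{-1}\int\tilde L\,d\mathcal N)=E_Q\int\tilde L\,d\mathcal N$. Markov's inequality gives $\int\tilde L\,d\mathcal N\le e^{o(n)}L_0$ with probability tending to one. The truncated prior is at most $e^{o(n)}\mathcal N$, because $K\to\infty$. Bayes' formula now yields
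$$
\Pi_{\mathcal G}\le e^{o(n)}\nu',\qquad d\nu'\propto\tilde L\,d\mathcal N. \tag{A10}
$$

The measure $\nu'$ satisfies Lemma A3 with $\mu=nJ_{\rm M}$. Lemmas A3(b) and A4 give
$$
W_2(\nu_S,\nu')\le CK^{-1}\Big(\int\|w-u^0\|^2d\nu_S\Big)^{1/2}\le CK^{-1}(1+\|\xi_S\|)=O_p(K^{-1/2}).
$$
Let $e$ be the vector that Step 3 of Algorithm 1 computes from $\nu_S$, and put $h(u)=e(u)-e$. On $\mathcal G$, the vector $e(u)$ is within $o(n^{1/2})$ of the vector with entries $y_j[1-F\{z_j(u)\}]-r\kappa$. The latter is $Cn^{1/2}$-Lipschitz in $u$, and its mean under $\nu'$ is within $o(n^{1/2})$ of $e$.

Consequently, by (A10) and Lemma A3(a), the following holds with probability tending to one. For each $\varepsilon>0$ and every vector $q$ with $\|q\|\le Cn^{1/2}$,
$$
\Pi_{\mathcal G}\{|q\cdot h(u)|>\varepsilon n\}\le e^{-c\varepsilon^2n+o(n)}. \tag{A11}
$$
By Lemma A4 we also have $b_+^2\|e\|^2/2=\{\tau+o(1)\}\log m$. Fix values of the other columns for which these statements and (A9) hold.

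*Step* 3: *the error probability.* Put $\ell=\prod_j(1+b_+e_jx_{ji})$. Consider finitely many products $\ell_p$, each of the form $\ell$ or $\ell_u$, with coefficient vectors $e^p$. Since $nb_+^3\to0$, Taylor expansion gives, for fixed real $t_p$,
$$
\log E_Q\prod_p\ell_p^{t_p}=\frac{b_+^2}2\Big(\Big\|\sum_pt_pe^p\Big\|^2-\sum_pt_p\|e^p\|^2\Big)+o(1). \tag{A12}
$$
In particular, $E_Q\ell^t=m^{\tau t(t-1)+o(1)}$.

Take $t=(\tau+\beta)/(2\tau)\in(0,1)$, let $Q_t\propto\ell^tQ$, and put $W=\ell^{-1}\int\ell_u\,d\Pi_{\mathcal G}$. Writing $h=h(u)$ and $h'=h(u')$, we obtain from (A12)
$$
E_{Q_t}W\sim\int e^{b_+^2(t-1)e\cdot h}\,d\Pi_{\mathcal G},\qquad
E_{Q_t}W^2\sim\iint e^{b_+^2\{(t-1)e\cdot(h+h')+h\cdot h'\}}\,d\Pi_{\mathcal G}\,d\Pi_{\mathcal G}.
$$
Both are $m^{o(1)}$, by (A11) and $nb_+^2=O(\log m)$. The Paley–Zygmund inequality gives $Q_t(W\ge m^{-o(1)})\ge m^{-o(1)}$. Since $\tau(2t-1)=\beta$, (A12) and Chernoff's bound give
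$$
Q_t(m^{\beta-\varepsilon}\le\ell\le m^{\beta+\varepsilon})\ge1-m^{-c}.
$$

The intersection of these two events has $Q_t$-probability $m^{-o(1)}$. On it, $\epsilon\Lambda\ge m^{-\varepsilon-o(1)}$ by (A9), and $dQ/dQ_t\ge m^{\tau t(t-1)-t\beta-\varepsilon-o(1)}$. Finally, $\tau t(t-1)-t\beta=-(\tau+\beta)^2/(4\tau)$. Letting $\varepsilon\to0$ proves (A8), and summing over $i>k$ proves the lower bound.

If $\kappa=1$, take $\xi=0$, so that $\Pi$ is a point mass, and put $e=e(u)$. Lemma A1(a) gives $\|e\|^2/n\to r(1-r)=J_{\rm M}$ in probability. Step 3 then applies with $h=0$. □

*Proof of Corollary* 2. Let $s(n)$ solve $sJ(s)=k/n$. The quantity $nJ\{s(n)\}b_*^2=kb_*^2/s(n)$ is asymptotic to $2\tau\log m$. It equals $\lambda^2$ exactly when $n$ is the second term of (5). Because $J\{s(n)\}$ is nondecreasing in $n$, multiplying $n$ by a constant changes this quantity by at least the same factor, in the same direction. The first term of (5) corresponds to $\tau_{\rm M}=\beta$. The exponent in Theorem 2 is strictly decreasing in $\tau>\beta$ and equals $-\gamma$ at $\tau=\lambda^2/(2\log m)$. The result follows. □

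*Proof of Theorem* 3. The vector $e$ used for marker $i$ is bounded, sums to zero and does not depend on column $i$. With high probability, $\sum_j\hat x_{ji}e_j=\{1+O(\eta)\}\sum_jx_{ji}e_j$.

If $i\notin S$, column $i$ is independent of $e$. By Bernstein's inequality, each statistic in Step 4 exceeds the threshold with probability at most $m^{-1-\gamma+o(1)}$. There are at most $L^2$ statistics for each marker, so $\mathrm{FD}\le m^{-\gamma+o(1)}$.

For $i\in S$ we show that the probability of being missed is at most
$$
m^{-\{\tau^{1/2}-(1+\gamma)^{1/2}\}^2+o(1)}\le m^{-(1+\gamma-\beta)+o(1)}. \tag{A13}
$$
Summing over $S$ then gives $\mathrm{FN}\le m^{-\gamma+o(1)}$. If $\kappa=1$, then $\tau=\tau_{\rm M}$, and (A13) is Bernstein's inequality for $X_i$.

If $\kappa<1$, choose grid points with $\kappa'\to\kappa$ and with $\beta'$ tending to a limit strictly between $\beta$ and $\min(\tau_{\rm M},1)$. Null markers pass the screening in Step 1 independently, each with probability at most $m^{-\beta'+o(1)}$. For small $c>0$, at most $km^{-c}$ of them pass, with high probability.

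For any fixed number $N$ of associated markers, apply Bernstein's inequality to the sum of their statistics $\operatorname{sign}(b_l)X_l$, standardized with the true frequencies. This sum has mean at least $N[2\{\tau_{\rm M}-o(1)\}\log m]^{1/2}$ and variance $N+o(1)$. All $N$ markers therefore fail the screening with probability at most $m^{-2cN}$, where $c>0$ is small and does not depend on $N$. Markov's inequality for the $N$th factorial moment shows that more than $km^{-c}$ fail with probability $O(m^{-cN})$. As $N$ is arbitrary, the set $A$ meets the condition of Lemma A4 with high probability.

Since $R_j^{(i)}-R_j=O(b_i)$, Lemma A4 shows that with high probability both $n^{-1}\|e\|^2$ and $n^{-1}e\cdot R^{(i)}$ equal $J(s_*)+o(1)$. This event depends only on the other columns. Condition on those columns. By Lemma A2, $\operatorname{sign}(b_i)\sum_jx_{ji}e_j/\|e\|$ is a sum of independent terms of size $O(n^{-1/2})$. Its variance is $1+o(1)$, and its mean is
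$$
\{1+o(1)\}|b_i|\{nJ(s_*)\}^{1/2}\ge[2\{\tau-o(1)\}\log m]^{1/2}.
$$
Bernstein's inequality now gives (A13). □
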